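# Which equivalences between direct and indirect effects follow from conditional independence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of intermediate variables and covariates give the same natural direct and indirect effects if they satisfy a pair of conditional independence relations. They may also do so by numerical coincidence. This paper asks whether such a coincidence can still be derived by applying the independence criterion repeatedly, through functions of the observed variables. First, we show that a discrete set divides the population into blocks, and that a derivation exists exactly when the two sets have the same blocks and the same effects in each block. This holds when the propensity and prognostic scores have a joint density, and for finite tables in general position with dichotomous treatment and response. Next, we solve the problem for linear regression models. Apart from explicit exceptions, every equivalence can be derived when four or more variables are available, whereas most cannot with three. Finally, we show that, with unobserved variables and bounded overlap, three applications always suffice and two do not.

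## 1. Introduction

In mediation analysis, the effect of a treatment on a response is divided into a part transmitted through intermediate variables and a remainder (Pearl [8]). An investigator usually has several candidate sets of intermediate variables and covariates, and needs to know when they lead to the same division. Kuroki [6] called such sets weakly equivalent. He showed that two conditional independence relations are sufficient, and applied them both to subsets of the observed variables and to the propensity score. He also gave a numerical table to illustrate an equivalence that meets none of his criteria, attributed it to parameter tuning, and left necessary and sufficient conditions for future work.

The gap between independence and equality of adjusted quantities is familiar from the study of collapsibility (Whittemore [12], Greenland *et al.* [3]). The converse results known to us strengthen the equality. Geng *et al.* [2] required the absence of confounding under every pooling of strata. Pearl and Paz [9], whose work is the closest to ours, considered non-descendants of the treatment and required equality for every distribution compatible with a directed acyclic graph. They showed that these equivalences follow from conditional independence. Neither result covers a single coincidence in a single distribution.

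Here we ask whether such a coincidence is really beyond the reach of the independence criterion. Two sets that fail the criterion may each satisfy it with a third variable, such as a score, or may be connected by a longer sequence of scores. We have not found this question in the literature. The answer is that coincidences can often be derived in this way, and we identify the obstructions when they cannot.

Section 2 defines chains of conditional independence relations. Section 3 treats discrete sets of variables, and Section 4 treats linear regression models. Section 5 allows unobserved variables in the chain, and Section 6 discusses the results. The longer proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1. Weak equivalence

Let $X$ be a non-constant treatment, $Y$ a response, and $V$ the vector of all other observed variables. For a variable or vector $T$, put

$$\theta_T(y|x,x')=\sum_t \mathrm{pr}(y|x,t)\,\mathrm{pr}(t|x'),$$

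with an integral in the continuous case. We always require *positivity*: the distributions of $T$ given different values of $X$ have the same null sets. Under the identification conditions in [6], Section 2.2, the natural direct effect is $\theta_T(y|x,x')-\mathrm{pr}(y|x')$ and the natural indirect effect is $\mathrm{pr}(y|x)-\theta_T(y|x,x')$. Our arguments use no causal assumptions.

We call $T_1$ and $T_2$ *weakly equivalent* if $\theta_{T_1}=\theta_{T_2}$ for all arguments. They are weakly equivalent *in an event* $B$ if this holds for the conditional distribution given $B$.

Kuroki's definition fixes one pair $(x,x')$. It is a special case of ours, obtained by restricting the population to $X\in\{x,x'\}$ and replacing $Y$ by a constant when $X=x'$. We call this the *one-pair version*. Independence relations then refer to the modified variables.

### 2.2. Links and chains

Write $U\to U'$ if

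$$X\perp\!\!\!\perp U'\mid U\qquad\text{and}\qquad Y\perp\!\!\!\perp U\mid (X,U').$$

In that case $\mathrm{pr}(y|x,u)=\sum_{u'}\mathrm{pr}(y|x,u')\,\mathrm{pr}(u'|x',u)$. Averaging over $\mathrm{pr}(u|x')$ gives $\theta_U=\theta_{U'}$, which is Theorem 1 of [6].

**Definition 1 (Chain).** Two variables are *linked* if $U\to U'$ or $U'\to U$. A *chain* of length $k$ is a sequence $T_1=U_0,U_1,\ldots,U_k=T_2$ of variables satisfying positivity, in which consecutive members are linked. It is *observed* if every member is a function of $V$.

Positivity is essential, since otherwise $X$ itself would be linked to everything. Theorems 2 and 3 of [6] both amount to observed chains of length two.

## 3. Chains between discrete sets of variables

### 3.1. Motivation and definition

**Example 1.** Let $X,S_1,S_2,Y$ take the values $\pm1$, with

$$\mathrm{pr}(x,s_1,s_2,y)=\frac1{16}\Big(1+\frac{xs_1}{2}\Big)\Big(1+\frac{xs_2}{2}\Big)\Big(1+\frac{y(s_1+s_2)}{4}\Big).$$

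Here $S_1$ and $S_2$ lie on separate pathways from $X$ to $Y$ and are not linked. They are weakly equivalent only because the pathways happen to be equally strong. We will see that the existence of an observed chain depends on what else has been measured.

In this section, $X$ and $Y$ take finitely many values, $\mathrm{pr}(x|V)>0$ almost surely for every $x$, and $T_1,T_2$ are functions of $V$ with finitely many values. An *event* means an event of positive probability determined by $V$, up to null sets. The events $\{T=t\}$ are the *strata* of $T$.

Let $N$ be the number of pairs $(x,y)$ of positive probability. For an event $A$, define

$$q(A)=\big(\mathrm{pr}(x,y|A)\big)\in\mathbb R^N,\qquad e(A)=\big(\mathrm{pr}(x|A)\big),\qquad m(A)=\big(\mathrm{pr}(y|x,A)\big).$$

Thus $e$ is a propensity score (Rosenbaum and Rubin [10]), and $m$ is a prognostic score (Hansen [5]) taken for all treatment values. For a variable $U$, the random vectors $q(U),e(U),m(U)$ are defined by conditioning on $U$.

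Two events are *matched* if they have the same $e$ or the same $m$. A *move* pools two matched strata, or cuts a stratum into two matched parts. The stratifications before and after a move are linked.

**Definition 2 (Blocks).** The *ranges* of an event $B$ are

$$\mathcal E(B)=\{e(A):A\subset B\},\qquad \mathcal M(B)=\{m(A):A\subset B\}.$$

Starting from the strata of $T$, unite two sets whenever their $\mathcal E$-ranges meet or their $\mathcal M$-ranges meet. The sets that remain when no further union is possible are the *blocks* of $T$.

Ranges increase with the set, so the order of the unions does not matter.

### 3.2. Necessary and sufficient conditions

**Theorem 1.** *Suppose that $q(V)$ has a density on the simplex in $\mathbb R^N$. Then an observed chain joins $T_1$ and $T_2$ if and only if they have the same blocks and are weakly equivalent in each block. In that case, the chain can be made of finitely many moves.*

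*Proof.* We prove necessity here and sufficiency in the Appendix.

Lyapunov's theorem [7] states that an atomless measure with values in $\mathbb R^N$ has a convex range. Applied to $A\mapsto(\mathrm{pr}(x,y,A))$, it shows that $\mathcal Q(B)=\{q(A):A\subset B\}$ is convex. The closure of $\mathcal Q(B)$ contains the support of $q(V)$ given $B$. Since $q(V)$ has a density, it lies in the interior of $\mathcal Q(B)$ almost surely on $B$. If a function $U$ of $V$ determines whether $B$ occurs, then $q(U)=E\{q(V)|U\}$ lies in the same open convex set on $B$. Hence

$$e(U)\in\mathcal E(B)\quad\text{and}\quad m(U)\in\mathcal M(B)\qquad\text{almost surely on }B.\tag{1}$$

Let $J$ indicate the block of $T_1$. Suppose that $U$ determines $J$ and is linked to $U'$, and put $U''=(U,U')$. Different blocks have disjoint ranges, so by (1) each of $e(U'')$ and $m(U'')$ determines $J$. The link gives $m(U'')=m(U')$ or $e(U'')=e(U')$. Therefore $U'$ determines $J$.

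Since $J$ is a function of each of $U$ and $U'$, the link remains valid conditionally on $J$. By induction along the chain, $T_2$ determines $J$ and is weakly equivalent to $T_1$ in each block of $T_1$.

Every stratum of $T_2$ thus lies in a block of $T_1$, and the procedure of Definition 2 for $T_2$ never unites sets from different blocks of $T_1$. Exchanging $T_1$ and $T_2$ shows that the blocks coincide. ∎

**Corollary 1.** *In Theorem 1, suppose that the supports of $q(V)$ given the strata of $T_1$ and $T_2$ all contain a common non-empty open subset of the simplex. Then $T_1$ and $T_2$ are weakly equivalent if and only if an observed chain joins them.*

Indeed, this open set lies in the convex set $\mathcal Q(B)$ for every stratum $B$, so there is only one block.

In Example 1, suppose that we also observe a vector $W\in\mathbb R^3$. Given the other variables, let $W$ be normal with identity covariance matrix and a mean depending on $(X,Y)$. If the four means are affinely independent, then $q(V)$ has a positive density on the whole open simplex in every stratum. The coincidence then follows from conditional independence relations among functions of $V$, however close the four means are.

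The next example shows that equivalence within blocks is a real additional requirement.

**Example 2.** Let $V=(S_1,S_2,W_1,W_2)$ have independent components, with $S_i$ uniform on $\{-1,1\}$ and $W_i$ uniform on $[-2,2]$. Let $X,Y\in\{0,1\}$, with $Y=0$ when $X=0$. Put $c=1/2+S_1/4$ and $\eta=1/20$, and let

$$\mathrm{pr}(X=1|V)=c+\eta(S_2+W_1),\qquad \mathrm{pr}(Y=1|X=1,V)=c+\eta(cS_1S_2+W_2).$$

Both $T_1=S_1$ and $T_2=(S_1,S_2)$ have the blocks $\{S_1=\pm1\}$. Within a block, $\mathrm{pr}(X=0|S_1)\,\theta_T(1|1,0)$ equals $(1-c)(c+\eta^2S_1)$ for $T_1$ and $c(1-c)-\eta^2cS_1$ for $T_2$. The difference is $\eta^2S_1$, which is non-zero but has mean zero. Thus the two sets are weakly equivalent, and no observed chain joins them.

We now turn to finite tables. Let $V$ consist of an independent uniform random number and a variable with finitely many values, called *cells*. Let $T_1,T_2$ be functions of the cell. Call a stratum *small* if it has at most two cells. In Definition 2, we now give a small stratum $B$ the ranges $\{e(B)\}$ and $\{m(B)\}$.

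**Theorem 2.** *Consider the one-pair version with a dichotomous response, so that $N=3$. Suppose that any three cells have linearly independent vectors $q$, and that no two distinct sets of at most two cells are matched. Then the conclusion of Theorem 1 holds.*

*Proof.* Sufficiency is again proved in the Appendix. For necessity, note that two small strata are never united. Each block therefore has at least three cells or is a single small stratum. For a block of the first kind, (1) holds because $q(U)$ is a mixture of the vectors $q$ of its cells.

For a block $B$ of the second kind, add to the induction hypothesis that $U$ is independent of the cell given $B$. This is trivial for one cell. Two cells differ in both scores, so either score of a mixture determines the mixing proportion. A link gives $e(U'')=e(U)$ or $m(U'')=m(U)$. Hence $U''$, and with it $U'$, is also independent of the cell given $B$. In particular, (1) holds for $U''$, and the proof of Theorem 1 applies. ∎

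The assumptions of Theorem 2 exclude finitely many algebraic equations, each involving at most four cells. When only two dichotomous variables are observed, as in Table 2 of [6], each has two small strata. Under these assumptions their blocks differ, so no observed chain joins them.

## 4. Chains in linear regression models

### 4.1. Motivation

In linear regression, the two relations in a link are the classical collapsibility conditions. Guo *et al.* [4] described the corresponding reductions of a covariate vector to a linear discriminant and to a linear predictor. We now determine when these reductions and their inverses account for the equality of two regression coefficients.

Let $(X,V,Y)$ be nonsingular normal, with $X,Y$ scalar and $V\in\mathbb R^p$. We identify a set of linear combinations of $V$ with the subspace $L\subset\mathbb R^p$ spanned by their coefficient vectors. A chain of such sets is called *linear*.

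Give $\mathbb R^p$ the inner product $\langle v,w\rangle=\mathrm{cov}(v^\top V,w^\top V|X)$. Define $h$ and $g$ so that $\langle h,v\rangle$ is the slope of $v^\top V$ on $X$, and $\langle g,v\rangle=\mathrm{cov}(Y,v^\top V|X)$. Let $a(L)$ and $b(L)$ be the orthogonal projections of $h$ and $g$ onto $L$. Then

$$\gamma(L)=\langle a(L),b(L)\rangle=\beta_{yx}-\beta_{yx.L},$$

where $\beta_{yx.L}$ is the coefficient of $X$ in the regression of $Y$ on $X$ and $L$. The distribution $\theta_L(\cdot|x,x')$ is normal with mean $E(Y|x)+\gamma(L)(x'-x)$ and variance $\mathrm{var}(Y|X)$. Weak equivalence therefore means equality of $\gamma$.

### 4.2. Necessary and sufficient conditions

Let $P$ be the span of $h$ and $g$. If $\gamma(L)=\gamma$, then $a(L)$ belongs to

$$\mathcal A=\{a:\langle a,h-a\rangle=0,\ \langle a,g\rangle=\gamma\}.$$

Suppose that $\dim P=2$ and that $\mathcal A$ has more than one point. Then $\mathcal A$ is a sphere meeting $P$ in two antipodal points $a_0,a_1$. Its other points have unique stereographic coordinates $\xi\in P^\perp\setminus\{0\}$, given by

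$$a=\frac{a_0+|\xi|^2a_1+|a_1-a_0|\,\xi}{1+|\xi|^2}.\tag{2}$$

For $\gamma\notin\{0,\langle h,g\rangle\}$, put $\lambda=(r_\gamma+r_0)/(r_\gamma-r_0)$, where

$$r_\gamma=\big\{|h|^2|g|^2-(2\gamma-\langle h,g\rangle)^2\big\}^{1/2}.$$

Since $r_\gamma$ and $r_0$ are positive and distinct, $|\lambda|>1$.

**Theorem 3.** *Let $\gamma(L_1)=\gamma(L_2)=\gamma$.*

(I) *If $\gamma=0$ or $\gamma=\langle h,g\rangle$, a linear chain joins $L_1$ and $L_2$.*

(II) *Suppose that* (I) *does not apply, and that $\dim P=1$ or one of $a(L_1),a(L_2)$ lies in $P$. Then a linear chain exists if and only if $a(L_1)=a(L_2)$.*

(III) *In the remaining case $p\ge3$. Let $\xi_i$ be the coordinate of $a(L_i)$. If $p\ge4$, a linear chain always exists. If $p=3$, it exists if and only if $\xi_2=\lambda^j\xi_1$ for an integer $j$. In either dimension, its length is at least $\big|\log(|\xi_2|/|\xi_1|)\big|/\log|\lambda|$.*

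The proof is given in the Appendix. In case (III) with $p=3$, only countably many points of the circle $\mathcal A$ can be reached from a given one.

For example, let $S_1,S_2,S_3$ be independent with unit variances given $X$, and let $h=(1,1,1)$ and $g=(1,1,2)$. Then $S_1$ and $S_2$ are weakly equivalent with $\gamma=1$. By symmetry $\xi_2=-\xi_1$, so no linear chain joins them. If we append a fourth variable that is independent of everything else, a linear chain exists.

## 5. Chains through unobserved variables

We now allow the members of a chain to be defined on an extension of the probability space. The joint distribution of the original variables stays fixed.

A related fact is that two factorizations of a stochastic matrix can be connected by transferring stochastic maps between the factors (see Stein and Széles [11], Proposition 33). That statement imposes neither positivity nor a joint distribution of the two intermediate variables. We must respect both.

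**Theorem 4.** *Let $X$ take finitely many values, and let $Y,T_1,T_2$ be random vectors with $\mathrm{pr}(x|T_i)\ge\delta>0$ for all $x$. Then $T_1$ and $T_2$ are weakly equivalent if and only if there is a chain*

$$T_1\leftarrow U_1\leftarrow U_2\to T_2$$

*in which $U_1,U_2$ take the same values as $X$. Length three cannot be reduced in general. Length two suffices if, for some $c>0$,*

$$\mathrm{pr}(dt_1,dt_2|x,y)\ge c\,\mathrm{pr}(dt_1|x,y)\,\mathrm{pr}(dt_2|x,y).\tag{3}$$

*Proof.* A chain implies weak equivalence. For the converse, fix $0<\varepsilon\le\delta/2$. For values $u,x$ of $X$, define

$$A(u|x)=(1-\varepsilon)1\{u=x\}+\varepsilon\,\mathrm{pr}(X=u),\qquad K^i_u(dt_i)=\frac{\mathrm{pr}(dt_i|X=u)-\varepsilon\,\mathrm{pr}(dt_i)}{1-\varepsilon}.$$

Then $K^i_u$ is a probability measure. Its density $w^i_{xu}$ with respect to $\mathrm{pr}(dt_i|x)$ lies between $1/\kappa$ and $\kappa=2/\delta^2$. With $Q^i_{xu}=K^i_u(dt_i)\,\mathrm{pr}(dy|x,t_i)$, we have

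$$\sum_uA(u|x)\,Q^i_{xu}=\mathrm{pr}(dt_i,dy|x).\tag{4}$$

If $(U,T_i,Y)$ has the distribution $A(u|x)Q^i_{xu}$ given $X=x$, then $U$ satisfies positivity and $U\to T_i$.

Suppose first that (3) holds. The $Y$-margin of $Q^i_{xu}$ is a linear combination of the $\theta_{T_i}(\cdot|x,x')$ with coefficients free of $i$, so it is the same for $i=1,2$. Let $\pi_{xu}$ be the coupling of $Q^1_{xu}$ and $Q^2_{xu}$ under which $T_1$ and $T_2$ are independent given $Y$.

The density of $\pi_{xu}$ with respect to $\mathrm{pr}(dt_1|x,y)\mathrm{pr}(dt_2|x,y)\mathrm{pr}(dy|x)$ is $w^1_{xu}w^2_{xu}/E(w^1_{xu}|x,y)\le\kappa^3$. Hence

$$\pi_{xu}\le(\kappa^3/c)\,\mathrm{pr}(dt_1,dt_2,dy|x).$$

Take $\varepsilon\le c/\kappa^3$. Given $X=x$, assign the measure $A(u|x)\pi_{xu}$ to each $u\ne x$, and assign the rest of $\mathrm{pr}(dt_1,dt_2,dy|x)$ to $u=x$. This remainder is non-negative, and by (4) its margins are $A(x|x)Q^i_{xx}$. Thus $U\to T_1$ and $U\to T_2$.

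In general, draw $U_1$ given all original variables with probabilities $A(u|X)w^1_{Xu}(T_1)$. Then $U_1\to T_1$, so $U_1$ is weakly equivalent to $T_2$. These probabilities are bounded away from zero, so $(U_1,T_2)$ satisfies (3). The preceding construction, with a smaller $\delta$ if needed, supplies $U_2$.

Finally, suppose that Example 2 had a chain $T_1,U,T_2$. There are four possible orientations.

- If $U\to T_i$ for both $i$, the contribution of $\{S_1=s\}$ to $\theta_{T_i}$ is $\int\mathrm{pr}(y,s|x,u)\,\mathrm{pr}(du|x')$.
- If $T_i\to U$ for both $i$, that contribution is $\int\mathrm{pr}(y|x,u)\,\mathrm{pr}(du,s|x')$.
- If $T_1\to U\to T_2$, mutual information satisfies $I(X;T_2)\le I(X;U)\le I(X;T_1)$, so $X\perp\!\!\!\perp S_2|S_1$.
- If $T_2\to U\to T_1$, then $I(Y;T_2|X)\le I(Y;U|X)\le I(Y;T_1|X)$, so $Y\perp\!\!\!\perp S_2|(X,S_1)$.

Each case gives weak equivalence in $\{S_1=s\}$, which is false. Shorter chains are covered by repeating a member. ∎

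Condition (3) holds for every strictly positive finite table. Table 1 gives a variable $U$ with $U\to S_1$ and $U\to S_2$ in Example 1.

**Table 1.** Values of $3584\,\mathrm{pr}(u,s_1,s_2,y|X=1)$. For $X=-1$, reverse all signs.

| $y$ | $u$ | $(s_1,s_2)=(1,1)$ | $(1,-1)$ | $(-1,1)$ | $(-1,-1)$ |
|---|---|---|---|---|---|
| 1 | 1 | 1512 | 303 | 303 | 12 |
| 1 | −1 | 0 | 33 | 33 | 44 |
| −1 | 1 | 504 | 321 | 321 | 84 |
| −1 | −1 | 0 | 15 | 15 | 84 |

The two links follow from $\mathrm{pr}(S_i=u|x,u)=11/14$ and $E(Y|X,S_i,U)=S_i/4+X/8$.

## 6. Discussion

### 6.1. Conclusion

Whether an equivalence follows from conditional independence depends on the variables allowed in the derivation. Under Corollary 1, or with unobserved variables as in Theorem 4, repeated use of Kuroki's criterion is necessary as well as sufficient. Otherwise, Theorems 1–3 identify the additional quantities that a derivation must preserve.

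The members of our chains depend on the distribution. A chain proves an equivalence, but need not describe a causal mechanism or supply a better estimator.

### 6.2. Future work

Two cases remain open for observed chains. The first is that of finite tables outside Theorem 2, for which Proposition 1 below gives only a sufficient condition. The second is that of continuous sets $T_1,T_2$ joined by nonlinear chains. It would also be useful to bound the length of the chains in Theorems 1 and 2 in terms of the overlap of the ranges.

## Appendix

### Construction of the moves

Cuts that keep one of two coordinates fixed resemble the bi-martingales of Aumann and Hart [1]. The cancellation in Step 5 is analogous to Zylev's theorem [13] on dissections of polyhedra. Neither result is needed in the proof.

Fix a finite partition into events, again called cells, that refines $T_1$ and $T_2$. A *weight* is a non-zero vector $f\ge0$ indexed by the cells $\omega$. It represents a subpopulation containing the fraction $f_\omega$ of each cell, and its table is

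$$\tau(f)=\Big(\sum_\omega f_\omega\,\mathrm{pr}(x,y,\omega)\Big)\in\mathbb R^N.$$

The table determines a total mass $n(f)$ and scores $e(f),m(f)$. A move replaces two matched weights by their sum, or conversely.

Moves on weights that sum to the indicator $1_B$ can be realized by events. In Theorem 2, the random number performs the cuts. In Theorem 1, Lyapunov's theorem divides any event into two parts whose tables are in any prescribed proportion, and we apply it within each cell.

Let $\Theta(f)$ be the array $n(f)\,e(f)\otimes m(f)$. It is additive on matched pairs. Its sum over the strata of $T$ in $B$ has the entries $\mathrm{pr}(x',B)\,\theta_T(y|x,x')$, with $\theta_T$ computed in $B$.

For a set $B$ of cells, let $F_B$ be the set of weights with support exactly $B$. Call $B$ *full* if the tables of its cells span $\mathbb R^N$. Say that $B$ is *assembled from* $T$ if it is a full stratum of $T$, or if it is a disjoint union $B'\cup B''$ in which $B'$ is assembled and one of the following holds:

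- $B''$ is assembled, and some $f'\in F_{B'}$ is matched with some $f''\in F_{B''}$;
- $B''$ is a stratum of $T$, and some $f'\in F_{B'}$ is matched with $f''=1_{B''}$.

**Proposition 1.** *Suppose that $B$ is assembled from $T_1$ and from $T_2$, and that these are weakly equivalent in $B$. Then finitely many moves turn the strata of $T_1$ in $B$ into those of $T_2$.*

*Proof.* A *family* is a finite list of weights. Proportional weights are matched, so they may be pooled and cut freely. We therefore regard families as the non-negative elements of the real vector space generated by symbols $[f]$, with $[cf]=c[f]$ for $c>0$. Write $\mu\approx\nu$ if moves turn $\mu$ into $\nu$. This equivalence relation is preserved by addition and by positive scaling.

*Step 1: connectedness.* Let $B$ be full. Then $\tau(F_B)$ is an open convex cone of positive tables. Hence

$$H_B=\{(e(f),m(f)):f\in F_B\}$$

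is open and connected in the product of the affine spaces of the two scores. Any two of its points are joined by finitely many steps within $H_B$, each changing only one score. Thus any two elements of $F_B$ are joined by a finite sequence in $F_B$ whose consecutive members are matched.

Moreover, if $B\subset\tilde B$, the open set $\tau(F_B)$ lies in the closure of the open convex set $\tau(F_{\tilde B})$, and therefore in $\tau(F_{\tilde B})$ itself. This gives

$$H_B\subset H_{\tilde B}.\tag{5}$$

*Step 2: extraction.* Let $B$ be full, and let $\mu\ne0$ and $\alpha$ be families in $F_B$. We claim that, for all small $\varepsilon>0$, there is a family $\nu$ in $F_B$ with

$$\mu\approx\varepsilon\alpha+\nu.\tag{6}$$

If $f,f'\in F_B$ are matched, then $f-\varepsilon f'$ lies in $F_B$ and is matched with $f'$. We may therefore cut $\varepsilon f'$ from $f$. Repeating this along a sequence from Step 1 extracts a small multiple of any prescribed element of $F_B$. To obtain (6), first divide $\mu$ into one proportional part for each member of $\alpha$.

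*Step 3: reaching $F_B$.* We show by induction that the strata of $T$ in an assembled set $B$ can be moved to a family in $F_B$. This is immediate for a full stratum.

For $B=B'\cup B''$, apply the induction hypothesis to $B'$, and also to $B''$ in the first case of the definition. Extract small multiples of $f'$ and $f''$, using (6) or a proportional cut, and pool them. This produces one member of $F_B$.

By (5), every remaining member $f$ is matched with some element of $F_B$. Use (6) to extract a small multiple of that element from the members already in $F_B$, and pool it with $f$. After finitely many repetitions, all members lie in $F_B$.

Applied to $T_1$ and $T_2$, this gives families $\mu_1,\mu_2$ in $F_B$. Both have the sum $1_B$, and they have the same total $\Theta$.

*Step 4: additive functions.* Let $\Phi:F_B\to\mathbb R$ be positively homogeneous and additive on matched pairs. We claim that

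$$\Phi(f)=\ell(f)+\ell'(\Theta(f))\tag{7}$$

for linear functions $\ell,\ell'$.

Regard $\tau$ as a linear map on $\mathbb R^B$. Each level set of $e$ or $m$ is the intersection of $F_B$ with a linear subspace containing $\ker\tau$. On this convex cone, $\Phi$ is the restriction of a linear function. Consequently, the derivative of $\Phi$ in a direction $k\in\ker\tau$ exists, is linear in $k$, and is the same at matched weights. By Step 1, it is the same throughout $F_B$.

After subtracting a linear function $\ell$, we may thus assume that $\Phi$ is constant on the fibres of $\tau$ in $F_B$, which are convex. Then

$$\Phi(f)=n(f)\,\Psi(e(f),m(f))$$

for a function $\Psi$ on $H_B$. On each level set of either score, $\Phi$ is linear in the table. Hence $\Psi$ is affine in $m$ for fixed $e$, and affine in $e$ for fixed $m$.

On a product of open balls in $H_B$, interpolation at affinely independent values of $e$ shows that $\Psi$ is a polynomial that is affine in each score. These polynomials agree on overlapping products, so connectedness gives a single polynomial on $H_B$. Since $\sum_x e_x=1$ and $\sum_y m_{xy}=1$, it is a linear function of $e\otimes m$. This proves (7).

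*Step 5: cancellation.* Let $\mathcal R$ be the span of the elements $[f]+[f']-[f+f']$ with $f,f'\in F_B$ matched. By (7), every linear functional vanishing on $\mathcal R$ vanishes at $\mu_2-\mu_1$. Hence $\mu_2-\mu_1\in\mathcal R$.

We can therefore write $\mu_2-\mu_1=\sum_j(\beta_j-\alpha_j)$, a finite sum in which the families $\alpha_j,\beta_j$ lie in $F_B$ and differ by one move. With $\alpha=\sum_j\alpha_j$, this gives

$$\mu_1+\alpha\approx\mu_2+\alpha.\tag{8}$$

Choose $\varepsilon$ so that (6) holds for both $\mu_1$ and $\mu_2$, and an integer $k$ with $(k-1)\varepsilon\ge1$. For $0\le j<k$, put

$$\rho_j=\{(k-1-j)\mu_1+j\mu_2\}/k.$$

By (6), $\rho_j$ can be moved to a family containing $\alpha/k$. Apply (8) scaled by $1/k$, and then undo the first moves. We obtain $\rho_j+\mu_1/k\approx\rho_j+\mu_2/k$. Using this for $j=0,\ldots,k-1$ gives $\mu_1\approx\mu_2$. ∎

### Sufficiency in Theorems 1 and 2

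In Theorem 1, the tables of the subevents of any event $A$ span $\mathbb R^N$. Otherwise $q(V)$ would lie in a proper linear subspace almost surely on $A$, contrary to the existence of a density.

For each union made in forming the blocks of $T_1$ or $T_2$, choose matched events $A'\subset B'$ and $A''\subset B''$ that justify it. Take a finite partition fine enough that these events, and all strata of $T_1$ and $T_2$, are full sets of cells. By (5), the scores of $A'$ and $A''$ are attained in $F_{B'}$ and $F_{B''}$. Every block is therefore assembled from both sets, and Proposition 1 applies.

In Theorem 2, a block with at most two cells is a single stratum of both sets and needs no moves. Every set $B$ with at least three cells is full. Both scores are one-dimensional, so the ranges of $B$ are closed intervals whose endpoints are scores of cells. Every interior point is attained in $F_B$.

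Each union involves at least one full set. By the assumption on matched sets, two ranges that meet do so at a point interior to the range of each full set involved. Thus every remaining block is assembled from both sets, and Proposition 1 applies again. ∎

### Proof of Theorem 3

Let $L\subset M$, and let $v\in M$ be orthogonal to $L$. Given $X$ and $L$, the variable $v^\top V$ has slope $\langle h,v\rangle$ on $X$ and covariance $\langle g,v\rangle$ with $Y$. It follows that

$$L\to L'\iff a(L+L')=a(L)\ \text{ and }\ b(L+L')=b(L').\tag{9}$$

Two subspaces with the same $a$, or with the same $b$, are both linked to their sum. Hence a linear chain exists exactly when one can pass from $L_1$ to $L_2$ by steps that preserve $a$ or preserve $b$.

*Case* (I). If $\gamma=0$, the span of $a(L)$ has the same $a$ as $L$ and the same $b$ as $\{0\}$. If $\gamma=\langle h,g\rangle$, the space $(h-a(L))^\perp$ has the same $a$ as $L$. It contains $g$, so it has the same $b$ as $\mathbb R^p$. In both cases, $L_1$ and $L_2$ are joined to a common subspace.

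*Reduction to a graph.* Assume from now on that $\gamma\notin\{0,\langle h,g\rangle\}$. If $\dim P=1$, then $b(L)$ is a fixed non-zero multiple of $a(L)$, and (II) follows. If $\dim P=2$ and $\mathcal A$ is a single point, that point lies in $P$ and (II) is immediate. We exclude these cases.

Define $\mathcal B$ like $\mathcal A$, with $h$ and $g$ exchanged. A pair $(a,b)\in\mathcal A\times\mathcal B$ equals $(a(L),b(L))$ for some $L$ if and only if $\langle a,b\rangle=\gamma$. For sufficiency, take $L$ to be the span of $a$ and $b$. Call such points *adjacent*. A chain exists exactly when $a(L_1)$ and $a(L_2)$ lie in the same component of this bipartite graph.

Rescale so that $|h|=|g|=1$, which changes neither $\xi$ nor $\lambda$. Let $\mathbf n(t)$ be the unit vector at angle $t$ in $P$, with $h=\mathbf n(\phi)$, $g=\mathbf n(-\phi)$ and $0<\phi<\pi/2$. Define $\psi\in(0,\pi/2)$ by $\cos2\psi=2\gamma-\cos2\phi$, and put

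$$c_\pm=\cos(\psi\pm\phi),\qquad s_\pm=\sin(\psi\pm\phi),\qquad d=\sin2\psi=s_+c_-+c_+s_-.$$

Since $c_+c_-=\gamma$ and $s_+s_-=\langle h,g\rangle-\gamma$, these numbers are all non-zero. The points of $\mathcal A$ and $\mathcal B$ in $P$ are

$$a_0=c_-\mathbf n(\psi),\quad a_1=c_+\mathbf n(-\psi),\qquad b_0=c_+\mathbf n(\psi),\quad b_1=c_-\mathbf n(-\psi).$$

The labelling of $a_0,a_1$ is immaterial, since exchanging them replaces $\xi$ by $\xi/|\xi|^2$. Direct calculation gives $|a_1-a_0|=|b_1-b_0|=d$ and

$$\langle a_0,b_0\rangle=\langle a_1,b_1\rangle=\gamma,\qquad \langle a_0,b_1\rangle=\gamma-dc_-s_-,\qquad \langle a_1,b_0\rangle=\gamma-dc_+s_+.$$

Give $b$ the coordinate $v$, defined as in (2) with $b_0,b_1$. Then

$$(1+|\xi|^2)(1+|v|^2)(\langle a,b\rangle-\gamma)=-d\,\langle c_-v-c_+\xi,\ s_-v-s_+\xi\rangle.$$

Put $\zeta=(c_-/c_+)v$, and note that

$$\frac{s_+c_-}{s_-c_+}=\frac{\sin2\psi+\sin2\phi}{\sin2\psi-\sin2\phi}=\lambda.$$

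Adjacency therefore becomes

$$\langle\zeta-\xi,\ \zeta-\lambda\xi\rangle=0.\tag{10}$$

*Case* (II). The inner products displayed above, together with (2), show that $a_j$ and $b_j$ are adjacent only to each other for $j=0,1$. This completes (II).

*Case* (III). By (10), the neighbours of $\xi$ form the sphere with diameter $[\xi,\lambda\xi]$. If $p=3$, they are just $\xi$ and $\lambda\xi$, which gives the stated condition.

In every dimension, (10) implies $|\xi|\le|\zeta|\le|\lambda||\xi|$. By (9), the points $a(L),a(L')$ of linked subspaces have a common neighbour. One link therefore changes $|\xi|$ by a factor of at most $|\lambda|$, which gives the bound on the length.

If $p\ge4$, choose a plane in $P^\perp$ containing $\xi_1,\xi_2$ and identify it with $\mathbb C$. Within this plane, (10) says that $\zeta/\xi$ lies on the circle $\Gamma$ with diameter $[1,\lambda]$. Thus $\xi$ is connected to $\xi w/w'$ for all $w,w'\in\Gamma$.

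The centre $c=(1+\lambda)/2$ of $\Gamma$ is non-zero. The derivative of $\log w$ with respect to the angle on $\Gamma$ is $i(1-c/w)$. It is non-zero and purely imaginary at $w=1$, and is not purely imaginary at a non-real $w$. Hence the map $(w,w')\mapsto w/w'$ has rank two somewhere, and its image contains an open set. The subgroup it generates is open in the connected group $\mathbb C\setminus\{0\}$, and so is the whole group. Therefore $\xi_1$ and $\xi_2$ are connected. ∎

## References

[1] Aumann, R.J. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* **54** 159–180.

[2] Geng, Z., Guo, J., Lau, T.S. and Fung, W.-K. (2001). Confounding, homogeneity and collapsibility for causal effects in epidemiologic studies. *Statist. Sinica* **11** 63–75.

[3] Greenland, S., Robins, J.M. and Pearl, J. (1999). Confounding and collapsibility in causal inference. *Statist. Sci.* **14** 29–46.

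[4] Guo, H., Dawid, P. and Berzuini, G. (2015). Sufficient covariate, propensity variable and doubly robust estimation. arXiv:1501.07761.

[5] Hansen, B.B. (2008). The prognostic analogue of the propensity score. *Biometrika* **95** 481–488.

[6] Kuroki, M. (2016). Equivalence between direct and indirect effects with different sets of intermediate variables and covariates. *Bernoulli* **22** 421–443.

[7] Lyapunov, A.A. (1940). Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR Ser. Mat.* **4** 465–478.

[8] Pearl, J. (2001). Direct and indirect effects. *Uncertainty Artif. Intell.* **17** 411–420.

[9] Pearl, J. and Paz, A. (2010). Confounding equivalence in causal inference. *Uncertainty Artif. Intell.* **26** 433–441. Extended version: *J. Causal Inference* **2** (2014) 75–93.

[10] Rosenbaum, P.R. and Rubin, D.B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* **70** 41–55.

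[11] Stein, D. and Széles, M. (2024). Combs, causality and contractions in atomic Markov categories. arXiv:2404.02017.

[12] Whittemore, A.S. (1978). Collapsibility of multidimensional contingency tables. *J. Roy. Statist. Soc. Ser. B* **40** 328–340.

[13] Zylev, V.B. (1965). Equicomposability of equicomplementable polyhedra. *Soviet Math. Dokl.* **6** 453–455.
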